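# Multiple change-point detection for ill-conditioned time series via Twice Polarized Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

To segment the second-order structure of a high-dimensional time series, Cho and Fryzlewicz (2015) replace the product of two components by the square of their sum or difference, and monitor relative changes in its mean. We ask how much of a change this device reveals under strong cross-sectional dependence, and what is gained by applying it again to its own output.

Measure a change by the Kullback–Leibler type divergence $J$ between adjacent regimes. One application can lose a square: some changes require segments of length $J^{-2}$ for every test that inspects two components at a time. With two applications, a change in $s$ entries of the precision matrix of a $p$-variate series of length $T$ is detected in polynomial time from segments of length of order $\{1+J^{-1}s\log^2(es)\}\log(pT)$. This is minimax optimal up to $\log^2(es)$ in the sparse regime. The change is then located with error $O_P(1+J^{-1})$, as if both regimes were known. The affected components need only be walk-summable up to a constant factor. The precision matrices may be dense and arbitrarily ill-conditioned.

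The proof rests on a new inequality for sparse matrices, which may be of independent interest.

## 1 Introduction

Large panels of time series often contain components that are nearly copies of one another, such as yields at neighbouring maturities or signals from adjacent electrodes. In such panels, a change can be easy to detect in principle while barely moving any entry of the covariance matrix. Its natural size is then the divergence between the two distributions, which does not depend on the choice of coordinates.

Cho and Fryzlewicz (2015) start from the wavelet coefficients $w_t^{(1)},\ldots,w_t^{(p)}$ of the series at a given scale. They apply normalized CUSUM statistics to the sequences $(w_t^{(j)})^2$ and $(w_t^{(j)}\pm w_t^{(l)})^2$. The sums and differences are introduced to make every sequence a scaled $\chi^2_1$ process. Combined with the normalization, they have a second effect: the difference of two nearly identical components is magnified to unit scale. We call this operation *polarization*, and ask how far it can replace a bound on the condition number.

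Existing theory falls into several groups. Wang et al. (2021) and Moen (2024) obtain minimax results for changes measured in operator norm relative to the overall noise level; see also Luo et al. (2026). Ryan and Killick (2023) use an affine-invariant statistic, which requires segments longer than $p$. Gibberd and Roy (2017), Avanesov and Buzun (2018) and Lin et al. (2026) study changes in sparse precision matrices. For a single change between sparse precision matrices with bounded eigenvalues, Kaul et al. (2020) prove the localization rate $O_P(\psi^{-2})$, where $p\psi^2$ is the total squared change in the nodewise regression coefficients. Zhao et al. (2014) and Yuan et al. (2017) estimate a sparse difference of two dense precision matrices under conditions of incoherence type. Cho et al. (2025) treat changes between non-sparse regression models.

The closest work without eigenvalue bounds concerns a single distribution. Kelner et al. (2020) use electrical arguments to learn sparse walk-summable graphical models. Soloff et al. (2020) estimate totally positive models in divergence loss, with correlations bounded away from one. Kelner et al. (2021, 2023) adapt the features of the Lasso to designs with low treewidth or few outlying eigenvalues.

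We propose Twice Polarized Segmentation (TPS), which takes sums and differences of the normalized sums and differences. To our knowledge, it is the first polynomial-time procedure shown to detect sparse changes of precision at nearly the minimax rate in divergence, when the regimes are neither sparse nor well-conditioned. It also attains the optimal localization rate, and it needs no knowledge of the size or sparsity of the changes.

The main step is Theorem 3. It expresses a matrix with $s$ non-zero entries through products of two-component contrasts, at cost $\sqrt s\log(es)$. The direct argument gives cost $s$, and hence a detection rate quadratic in $s$.

Section 2 presents the algorithm, its guarantees and the lower bounds. Section 3 applies it to the multivariate Locally Stationary Wavelet (LSW) model. All proofs are collected in Appendices A–C.

## 2 The TPS algorithm in a generic setting

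Let $w_1,\ldots,w_T\in\mathbb R^p$, $p\ge2$, be jointly Gaussian with mean zero. Let $0=\eta_0<\eta_1<\cdots<\eta_{N+1}=T$, where $N\ge0$ is unknown. Given a number $\phi\ge1$, put $L=\phi\log(9pT)$. We assume the following.

- **(A1)** There is an integer $\ell\in[0,L]$ such that $\operatorname{cov}(w_t)=\Sigma_q\succ0$ for all $t$ in $G_q=(\eta_q+\ell,\eta_{q+1}-\ell]$, $q=0,\ldots,N$.
- **(A2)** For each $q$ and all vectors $v_t$, we have $\operatorname{var}(\sum_{t\in G_q}v_t'w_t)\le\phi\sum_{t\in G_q}v_t'\Sigma_qv_t$.

Independent observations with abrupt changes correspond to $\phi=1$ and $\ell=0$. Outside the sets $G_q$ the covariance is arbitrary, which allows for a wavelet filter straddling a change. Condition (A2) restricts only the serial dependence.

The $q$th change is described by
$$
\delta_q=\min(\eta_q-\eta_{q-1},\eta_{q+1}-\eta_q),\quad \Delta_q=\Sigma_{q-1}^{-1}-\Sigma_q^{-1},\quad J_q=\operatorname{tr}\{\Delta_q(\Sigma_q-\Sigma_{q-1})\}.
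$$
Here $J_q>0$ is twice the sum of the two Kullback–Leibler divergences between $\mathcal N(0,\Sigma_{q-1})$ and $\mathcal N(0,\Sigma_q)$. Let $s_q$ be the number of non-zero entries of $\Delta_q$, and $S_q$ the set of its non-zero rows.

We write $\|x\|_\Gamma^2=x'\Gamma x$, and call a vector $k$-sparse if it has at most $k$ non-zero entries. The letters $C,C_0,C_1,\ldots$ denote positive universal constants.

### 2.1 Sums and differences for ill-conditioned data

For a positive semidefinite matrix $M$, define
$$
\mathcal V_0(M)=\left\{\frac{e_j}{\|e_j\|_M}:1\le j\le p\right\},\qquad
\mathcal V_{r+1}(M)=\left\{\frac{u\pm v}{\|u\pm v\|_M}:u,v\in\mathcal V_r(M)\right\},
$$
omitting terms with zero denominator. For standardized components, the sequences of Cho and Fryzlewicz are multiples of $(v'w_t)^2$ with $v\in\mathcal V_1$. We use $\mathcal V_2$, which consists of at most $8p^4$ vectors, each 4-sparse. Two examples show what the second round can and cannot do.

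**(A) Switching between near copies.** Let $w_t^{(1)},w_t^{(2)}$ be standard normal with correlation $1-\theta$, where $0<\theta<1$. With $T=2\delta$, set
$$
\sqrt2\,w_t^{(3)}=\begin{cases}w_t^{(1)}+Z_t,&t\le\delta,\\ w_t^{(2)}+Z_t,&t>\delta.\end{cases}
$$
The $Z_t$ and all other components are independent standard normals, and different times are independent. Then
$$x'\Delta_1x=(\sqrt2x_3-x_1)^2-(\sqrt2x_3-x_2)^2,$$
so $s_1=6$ and $J=J_1=4\theta$.

Call a test *pairwise* if its rejection region is a union of events, each determined by the paths of two components. Let $\mathbb P_1$ be the above law, and $\mathbb P_0$ the law under which the first regime continues.

**Proposition 1.** Every pairwise test satisfies $\mathbb P_1(\text{reject})\le3\,\mathbb P_0(\text{reject})+J\sqrt\delta$.

Applied to this series, the algorithm of Cho and Fryzlewicz reports a change only if a statistic built from at most two components exceeds its threshold. If such exceedances are rare under $\mathbb P_0$, it is therefore powerless when $\delta\ll J^{-2}$, whichever wavelet scales it uses. By contrast, the variance of
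$$\frac{w^{(1)}_t-w^{(2)}_t}{\sqrt{2\theta}}+w^{(3)}_t$$
moves from $2+\sqrt\theta$ to $2-\sqrt\theta$. This is visible as soon as $\delta\gg J^{-1}$.

**(B) Collinearity of higher order.** Let $p=5$, and let the covariance change from $I-(1-\theta)\mathbf1\mathbf1'/5$ to $I-(1-2\theta)\mathbf1\mathbf1'/5$. Then $J=1/2$ for every $\theta>0$. Yet the variance of each 4-sparse contrast changes by a relative amount of at most $4\theta$.

Example (B) shows that some structural condition is needed, and the sums and differences themselves suggest one. A symmetric matrix $\Omega$ is *diagonally dominant* if $c_a=\Omega_{aa}-\sum_{b\ne a}|\Omega_{ab}|\ge0$ for all $a$. In that case
$$
\Omega=\sum_{a<b}|\Omega_{ab}|\,z_{ab}z_{ab}'+\sum_ac_ae_ae_a',\qquad z_{ab}=e_a+\operatorname{sign}(\Omega_{ab})e_b. \tag{1}
$$
Thus the quadratic forms of these matrices are exactly the non-negative combinations of $x_a^2$ and $(x_a\pm x_b)^2$.

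**Definition 1.** A covariance matrix $\Gamma\succ0$ is *walk-summable* if $\Lambda\Gamma^{-1}\Lambda$ is diagonally dominant for some positive diagonal matrix $\Lambda$.

This is the class of Malioutov et al. (2006), with its boundary included. It contains all bivariate models, Gaussian trees, models with non-negative partial correlations, and one-factor models with independent idiosyncratic errors. It imposes no bound on the condition number or on the number of edges.

For integers $t$ and $h\ge1$, put $I_{t,h}=(t-4h,t+4h]$, $\epsilon_h=32\sqrt{L/h}$ and
$$
A=\frac1h\sum_{u=t-3h+1}^{t-2h}w_uw_u',\qquad B=\frac1h\sum_{u=t+2h+1}^{t+3h}w_uw_u',\qquad M=\frac{A+B}2.
$$
For $v\in\mathcal V_2(M)$, let $\mathcal Y^{(v)}_{t,h}=v'(B-A)v$. This is the difference of two block means of $(v'w_u)^2$, normalized by their average.

**TPS algorithm**

**Step 1.** Consider all $(t,h)$ with $\epsilon_h\le1/2$ and $I_{t,h}\subset(0,T]$. Flag $I_{t,h}$ if $\max_v|\mathcal Y^{(v)}_{t,h}|>4\epsilon_h$.

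**Step 2.** Visit the flagged intervals in order of increasing length. Retain each one that is disjoint from those already retained. Denote their centres $t$ by $\tilde\eta_1<\cdots<\tilde\eta_{\hat N}$, and put $\tilde\eta_0=0$, $\tilde\eta_{\hat N+1}=T$.

**Step 3.** For each $q=1,\ldots,\hat N$, let $H$ be the largest power of two not exceeding $\min(\tilde\eta_q-\tilde\eta_{q-1},\tilde\eta_{q+1}-\tilde\eta_q)/8$. Let $c$ be a multiple of $H$ nearest to $\tilde\eta_q$. With $A,B,M$ computed at $(c,H)$, choose $\hat\beta=(\hat\beta_v)_{v\in\mathcal V_2(M)}$ to maximize
$$
\Phi(\beta)=\sum_v\beta_v\mathcal Y^{(v)}_{c,H}-\frac12\sum_{u,v}\beta_u\beta_v(u'Mv)^2-16\epsilon_H\|\beta\|_1. \tag{2}
$$

**Step 4.** Put $y_t=\sum_v\hat\beta_v\{(v'w_t)^2-1\}$. Let $\hat\eta_q$ minimize $\sum_{t=c-H+1}^by_t$ over $c-H\le b\le c+H$.

If the contrasts were uncorrelated, Step 3 would soft-threshold the statistics $\mathcal Y^{(v)}$. It is thus a sparsifying step that accounts for their correlations. Steps 1 and 2 take $O(T^2p^4+T^3)$ operations, and Step 3 is a convex quadratic program in $O(p^4)$ variables.

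Several ingredients are borrowed. The preference for short intervals follows Baranowski et al. (2019) and Pilliat et al. (2023). Criterion (2) adapts the D-trace loss of Yuan et al. (2017). Locating a change along an estimated direction is used by Wang and Samworth (2018), among others.

### 2.2 Consistency of the TPS algorithm

Let $\chi_q\ge1$ be any number for which there are walk-summable matrices $\Gamma_-,\Gamma_+$ with
$$
\Gamma_-\preceq(\Sigma_{q-1})_{S_qS_q}\preceq\chi_q\Gamma_-,\qquad \Gamma_+\preceq(\Sigma_q)_{S_qS_q}\preceq\chi_q\Gamma_+. \tag{3}
$$
Only the components in $S_q$ are involved. We may take $\chi_q=1$ when their covariance matrices are walk-summable, as in example (A). We may also always take the larger condition number of their two correlation matrices, so well-conditioned models are covered. Our remaining assumptions are as follows.

- **(A3)** For $q=1,\ldots,N$, we have $\delta_q\ge C_0\kappa_q^2L$, where $\kappa_q^2=1+24\chi_q^2s_q\log^2(es_q)/J_q$.
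- **(A4)** $w_t$ and $w_u$ are independent whenever $|t-u|>\min_q\delta_q/20$.

**Theorem 1.** Under (A1)–(A3), with $C_0$ sufficiently large,
$$
\mathbb P\left\{\hat N=N;\ |\tilde\eta_q-\eta_q|\le C_1\kappa_q^2L\text{ for }q=1,\ldots,N\right\}\ge1-\frac1{pT}.
$$

**Theorem 2.** If (A4) also holds, then for every $q=1,\ldots,N$ and $x>0$,
$$
\mathbb P\left\{\hat N=N;\ |\hat\eta_q-\eta_q|\le\ell+x\phi\left(1+J_q^{-1}\right)\right\}\ge1-\frac1{pT}-\frac{C_2}{x^2}.
$$

The error in Theorem 2 does not depend on $p$, $T$, $s_q$ or $\chi_q$. The only input to the algorithm besides the data is the bound $\phi$.

### 2.3 Optimality of the rates

**Proposition 2.** Let the observations be independent, with at most one abrupt change.

(i) Let $T=2\delta$, $s\le p^{1/3}$, $0<J\le s/6$ and $\delta J\le(s\log p)/9$. Consider testing constant covariance $I$ against a change at time $\delta$ with $s_1=s$, $J_1=J$ and $\chi_1=1$. For every test, the type I error and the worst-case type II error sum to at least $1-o(1)$ as $p\to\infty$.

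(ii) Let both covariance matrices be known, with divergence $J\le1$. For any estimator and any two locations $\lfloor1/J\rfloor$ apart, at one of them the error is at least $1/(4J)$ with probability at least $1/4$.

Suppose that $\phi$ and $\chi_q$ are bounded and $\log T=O(\log p)$. In the regime of part (i), condition (A3) is then optimal up to $\log^2(es)$, and up to a constant for bounded $s$. We do not know whether a polynomial-time procedure can remove this factor. Part (ii) shows that the rate $J^{-1}$ in Theorem 2 cannot be improved.

### 2.4 Why two rounds suffice

For a matrix $F$ and positive definite $\Gamma_-,\Gamma_+$, define the norms
$$
\|F\|^2_{\Gamma_-,\Gamma_+}=\operatorname{tr}(F'\Gamma_-F\Gamma_+),\qquad [F]_{\Gamma_-,\Gamma_+}=\min\sum_i\|x_i\|_{\Gamma_-}\|y_i\|_{\Gamma_+}.
$$
The minimum is over all representations $F=\sum_ix_iy_i'$ with 2-sparse $x_i$ and $y_i$. We use a single subscript when $\Gamma_-=\Gamma_+$.

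The first norm gives the divergence, since $J_q=\|\Delta_q\|^2_{\Sigma_{q-1},\Sigma_q}$. The second controls the cost of expressing a quadratic form through $\mathcal V_2$. It is a matrix analogue of the $\ell_1$-representations of Kelner et al. (2023).

**Theorem 3.** If $\Gamma_-,\Gamma_+$ are walk-summable and $F$ has at most $s\ge1$ non-zero entries, then
$$
[F]_{\Gamma_-,\Gamma_+}\le\sqrt{24s}\,\log(es)\,\|F\|_{\Gamma_-,\Gamma_+}.
$$

The proof removes the rows of $F$ one at a time. Gaussian elimination would spread a row over all its neighbours and destroy sparsity. We instead move the whole row to one random neighbour, which preserves sparsity but adds variance. An identity of Foster (1949) shows that, for a suitably chosen row, this variance is paid for by the energy that elimination removes. Randomized elimination with the correct mean is also used, for a different purpose, by Kyng and Sachdeva (2016).

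A logarithm in Theorem 3 is unavoidable, even for a chain.

**Proposition 3.** For arbitrarily large $s$, there are a walk-summable $\Gamma$ and a matrix $F\ne0$ with at most $s$ non-zero entries such that $[F]_\Gamma\ge C^{-1}\sqrt{s\log s}\,\|F\|_\Gamma$.

The best exponent of the logarithm therefore lies between $1/2$ and $1$.

## 3 The TPS algorithm in the multivariate LSW model

Consider the model of Cho and Fryzlewicz (2015) with finitely many scales,
$$
X_t=\sum_{i=-I^*}^{-1}\sum_kW_i(k/T)\,\psi_{i,t-k}\,\xi_{i,k}.
$$
The $W_i$ are diagonal matrices, and the $\xi_{i,k}$ are independent centred Gaussian vectors. Both $W_i(k/T)$ and $\operatorname{cov}(\xi_{i,k})$ are constant for $\eta_q<k\le\eta_{q+1}$. Suppose that all the wavelets are supported in $\{0,\ldots,\mathcal L-1\}$.

At a fixed scale $i\ge-I^*$, the coefficient vector $w_t=\sum_uX_u\psi_{i,t-u}$ involves only innovations with $t-2\mathcal L<k\le t$. Hence (A1) holds with $\ell=2\mathcal L$, provided that the resulting matrices $\Sigma_q$ are non-singular. Coefficients at least $2\mathcal L$ apart are independent. Splitting sums into residue classes modulo $2\mathcal L$ therefore gives (A2) with $\phi=2\mathcal L$, and (A4) follows from (A3).

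Thus Theorems 1 and 2 apply at any scale where (A3) holds. If the informative scale differs between changes, we pool the intervals flagged at all scales before Step 2. The proof of Theorem 1 then applies with failure probability $I^*/(pT)$.

Our results concern rates. The constants are conservative, and we have not studied practical calibration or numerical performance.

## Appendix A. Proof of Theorem 3

Both norms in the theorem are preserved when we rescale the coordinates and adjust $F$ accordingly. We may therefore assume that $\Gamma_-^{-1}$ and $\Gamma_+^{-1}$ are diagonally dominant. The first lemma is elementary, and we claim no novelty for it.

**Lemma 1.** Let $\Gamma^{-1}$ be diagonally dominant, and let $I$ be a set of $m$ indices. Then $\Omega=(\Gamma_{II})^{-1}$ is diagonally dominant. Every $v$ supported in $I$ is a sum of 2-sparse vectors whose $\Gamma$-norms add up to at most $\sqrt m\|v\|_\Gamma$.

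**Proof.** For the first claim, it suffices to delete one index $a$. If $\Theta$ is the precision matrix before deletion, then $\Omega_{bc}=\Theta_{bc}-\Theta_{ba}\Theta_{ac}/\Theta_{aa}$. Hence
$$
\Omega_{bb}-\sum_{c\ne a,b}|\Omega_{bc}|\ge\Theta_{bb}-\sum_{c\ne a,b}|\Theta_{bc}|-|\Theta_{ba}|\sum_{c\ne a}\frac{|\Theta_{ac}|}{\Theta_{aa}}\ge0.
$$
By (1), we can write $\Omega=\sum_iz_iz_i'$ with 2-sparse $z_i$. Then $v=\sum_i(z_i'\Gamma v)z_i$, and
$$
\sum_i(z_i'\Gamma v)^2=\|v\|_\Gamma^2,\qquad\sum_i\|z_i\|_\Gamma^2=\operatorname{tr}(\Omega\Gamma_{II})=m. \tag{4}
$$
The second equality is Foster's identity. The Cauchy–Schwarz inequality completes the proof. $\square$

We now drop the subscripts from the matrix norms, and put $\mathcal H_m=\sum_{j=1}^m1/j$. For $F$ with at most $s$ non-zero entries and at most $m$ non-zero rows, we prove by induction on $m$ that
$$
[F]\le\sqrt{24s}\,\mathcal H_m\|F\|. \tag{5}
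$$
The theorem follows by taking $m=s$. The case $m=0$ is trivial.

Let $F=\sum_{a\in I}e_av_a'$, where $|I|=m$ and each $v_a\ne0$. Normalize so that $\|F\|=1$. Let $n_a$ be the number of non-zero entries of $v_a$. Put $\Omega=\{(\Gamma_-)_{II}\}^{-1}$ and $\omega_a=\|v_a\|_{\Gamma_+}^2/\Omega_{aa}>0$.

By Lemma 1, $\Omega$ is diagonally dominant, so $\Omega\preceq2\operatorname{diag}(\Omega)$. Hence $(\Gamma_-)_{II}\succeq\frac12\operatorname{diag}(\Omega)^{-1}$. Taking the trace against the Gram matrix $(v_a'\Gamma_+v_b)_{a,b}$ gives
$$
\sum_a\omega_a\le2. \tag{6}
$$

*Moving one row.* Let $\zeta_a$ be a random vector equal to $-\operatorname{sign}(\Omega_{ab})e_b$ with probability $|\Omega_{ab}|/\Omega_{aa}$, for $b\in I\setminus\{a\}$. With the remaining probability, let $\zeta_a=0$. Define
$$
r_a=e_a-\mathbb E\zeta_a=\frac{\Omega e_a}{\Omega_{aa}},\qquad d_a=\Omega_{aa}\,\mathbb E\|e_a-\zeta_a\|_{\Gamma_-}^2.
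$$
The vector $r_a$ is $\Gamma_-$-orthogonal to $e_b$ for $b\in I\setminus\{a\}$, and $\|r_a\|_{\Gamma_-}^2=1/\Omega_{aa}$. It follows that
$$\mathbb E\|\zeta_a-\mathbb E\zeta_a\|^2_{\Gamma_-}=(d_a-1)/\Omega_{aa}.$$
In the notation of (1), we also have $d_a=\sum_{b\ne a}|\Omega_{ab}|\|z_{ab}\|^2_{\Gamma_-}+c_a\|e_a\|^2_{\Gamma_-}$. Summing over $a$ counts each term of (1) at most twice. By (4),
$$
d_a\ge1,\qquad\sum_ad_a\le2m. \tag{7}
$$

Set $F_a=F-(e_a-\zeta_a)v_a'$. This matrix has at most $m-1$ non-zero rows and at most $s$ non-zero entries. Its mean $F-r_av_a'$ has rows only in $I\setminus\{a\}$, so it is orthogonal to $r_av_a'$. Thus $\|\mathbb EF_a\|^2=1-\omega_a$, and
$$
\mathbb E\|F_a\|^2=1-\omega_a+(d_a-1)\omega_a=1+(d_a-2)\omega_a.
$$
Applying Lemma 1 to $v_a$ gives $\mathbb E[(e_a-\zeta_a)v_a']\le\sqrt{n_ad_a\omega_a}$, where the brackets denote the norm. The induction hypothesis and the inequality $\sqrt{1+x}\le1+x/2$ now yield, for every $a\in I$,
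$$
[F]\le\sqrt{n_ad_a\omega_a}+\sqrt{24s}\,\mathcal H_{m-1}\left\{1+\tfrac12(d_a-2)\omega_a\right\}. \tag{8}
$$

*Choosing the row.* Let $K=\{a:d_a\le3\}$. By (7), the non-negative numbers $d_a-1$ sum to at most $m$, so $|K|\ge m/2$. Also $\sum_{a\in K}(d_a-2)\le0$, because the omitted terms are positive. By (6) and Cauchy–Schwarz,
$$
W:=\sum_{a\in K}\frac1{\omega_a}\ge\frac{|K|^2}2\ge\frac{m^2}8.
$$
Average (8) over $a\in K$ with weights $1/(W\omega_a)$. The terms $(d_a-2)\omega_a$ then have a non-positive average. The average of the first term is
$$
\frac1W\sum_{a\in K}\sqrt{\frac{n_ad_a}{\omega_a}}\le\frac{\sqrt{3s}\sqrt W}W\le\frac{\sqrt{24s}}m.
$$
This proves (5). $\square$

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Preliminary lemmas

**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-1/(pT)$ on which the following holds. Let $\hat\Sigma$ be the average of $w_tw_t'$ over any interval of length $h$ in any $G_q$. For every integer $n\ge1$ with $\epsilon_h\sqrt n\le1/2$, and every $4n$-sparse $v$,
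$$
|v'(\hat\Sigma-\Sigma_q)v|\le\epsilon_h\sqrt n\;v'\Sigma_qv.
$$

**Proof.** Fix the interval and a vector $v$ with $v'\Sigma_qv=1$. By (A2), $hv'\hat\Sigma v$ is distributed as $\sum_i\lambda_iZ_i^2$, with independent standard normal $Z_i$, $\sum_i\lambda_i=h$ and $0\le\lambda_i\le\phi$. Lemma 1 of Laurent and Massart (2000) states that
$$
\mathbb P\Big\{\Big|\sum_i\lambda_i(Z_i^2-1)\Big|>2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x\Big\}\le2e^{-x}.
$$
For $k\le p$ with $4kL\le h$, take $x=4k\log(9pT)$. Then $|v'\hat\Sigma v-1|\le8\sqrt{kL/h}$ outside an event of probability $2e^{-x}$.

On each support of size $k$, the $\Sigma_q$-unit sphere has a $1/4$-net of at most $9^k$ points. Passing from the net to the sphere at most doubles the bound. The total failure probability is at most
$$\sum_{k\ge1}2T^2(9p)^k(9pT)^{-4k}\le1/(pT).$$
Take $k=\min(4n,p)$ to conclude. $\square$

Suppose that the blocks defining $A$ and $B$ each lie in one of the sets $G_q$. Denote their covariances by $\Sigma_-$ and $\Sigma_+$, which may be equal. Put $\bar\Sigma=(\Sigma_-+\Sigma_+)/2$ and $D=\Sigma_+-\Sigma_-$.

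If Lemma 2 holds for both blocks and $\epsilon_h\sqrt n\le1/2$, then
$$
\tfrac12\bar\Sigma\preceq M\preceq\tfrac32\bar\Sigma\quad\text{on every set of at most }4n\text{ coordinates}. \tag{9}
$$
In particular, each $v\in\mathcal V_2(M)$ has $v'\bar\Sigma v\le2$, and so
$$
|v'(A-\Sigma_-)v|+|v'(B-\Sigma_+)v|\le4\epsilon_h. \tag{10}
$$
For coefficients $\beta$ indexed by $\mathcal V_2(M)$, write $Q_\beta=\sum_v\beta_vvv'$.

**Lemma 3.** Let $\Sigma_-=\Sigma_{q-1}$ and $\Sigma_+=\Sigma_q$, and suppose that (9) holds with $n=1$. Then there is a $\beta^\circ$ such that
$$
\operatorname{tr}(Q_{\beta^\circ}D)=1,\qquad\|Q_{\beta^\circ}\|_{\bar\Sigma}^2\le1+J_q^{-1},\qquad\|\beta^\circ\|_1\le6\kappa_q.
$$

**Proof.** We omit the index $q$. We first find a symmetric $Q$ with the first two properties and with $[Q]_{\bar\Sigma}\le2\kappa$. If some 2-sparse $x$ has $|x'Dx|>\|x\|^2_{\bar\Sigma}$, then $Q=xx'/(x'Dx)$ will do.

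Otherwise, $\|x\|^2_{\bar\Sigma}\le2\|x\|^2_{\Sigma_\pm}$ for every 2-sparse $x$. Take $Q=\Delta/J$, so that $\operatorname{tr}(QD)=1$. Since $D=\Sigma_-\Delta\Sigma_+$, we have $\|\Delta\|^2_{\Sigma_-,\Sigma_+}=J$. Restricting $\Delta$ to $S\times S$ and using (3) and Theorem 3 gives
$$
[\Delta]_{\bar\Sigma}\le2\chi[\Delta]_{\Gamma_-,\Gamma_+}\le2\chi\sqrt{24s}\log(es)\sqrt J.
$$
Hence $[Q]_{\bar\Sigma}\le2\kappa$.

Let $\lambda_i$ be the eigenvalues of $\Sigma_-^{-1}\Sigma_+$, and put $j_i=(\lambda_i-1)^2/\lambda_i$. Simultaneous diagonalization gives $J=\sum_ij_i$ and
$$
\|\Delta\|^2_{\bar\Sigma}=\sum_i\Big(1-\frac1{\lambda_i}\Big)^2\frac{(1+\lambda_i)^2}4=\sum_ij_i\Big(1+\frac{j_i}4\Big)\le J+\frac{J^2}4.
$$
This proves the required bound on $\|Q\|_{\bar\Sigma}$.

It remains to expand $Q$ in $\mathcal V_2(M)$. The normalized sum and difference of two distinct members of $\mathcal V_0$ form an $M$-orthonormal basis of their coordinate plane. So every 2-sparse $x$ is a combination of members of $\mathcal V_1$, with absolute coefficients summing to at most $\sqrt2\|x\|_M$. For $u,v\in\mathcal V_1$,
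$$
\tfrac12(uv'+vu')=\tfrac14(u+v)(u+v)'-\tfrac14(u-v)(u-v)'.
$$
After normalization, the absolute coefficients on the right sum to $(\|u+v\|_M^2+\|u-v\|_M^2)/4=1$.

Symmetrizing an optimal representation $Q=\sum_ix_iy_i'$ therefore gives $Q=Q_{\beta^\circ}$ with
$$
\|\beta^\circ\|_1\le2\sum_i\|x_i\|_M\|y_i\|_M\le3[Q]_{\bar\Sigma}\le6\kappa.\qquad\square
$$

The next lemma uses Maurey's sampling argument, as in the transfer principle of Oliveira (2016). We write $\|Q\|_M^2=\operatorname{tr}(QMQM)$ also when $M$ is singular.

**Lemma 4.** Suppose that Lemma 2 holds for both blocks and $\epsilon_h\le1/2$. For $(P_1,P_2)$ equal to either $(M,\bar\Sigma)$ or $(\bar\Sigma,M)$, and for every $\beta$,
$$
\|Q_\beta\|_{P_1}^2\le4\|Q_\beta\|^2_{P_2}+(16\epsilon_h\|\beta\|_1)^2.
$$

**Proof.** Assume $\beta\ne0$, and let $n=\lfloor1/(4\epsilon_h^2)\rfloor\ge1/(8\epsilon_h^2)$. Draw $v$ with probability $|\beta_v|/\|\beta\|_1$. Let $\tilde Q$ be the average of $n$ independent copies of $\|\beta\|_1\operatorname{sign}(\beta_v)vv'$.

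Then $\mathbb E\tilde Q=Q_\beta$, and $\tilde Q$ involves at most $4n$ coordinates. Using (9) and $\|vv'\|_{P_2}\le2$, we obtain
$$
\|Q_\beta\|_{P_1}^2\le\mathbb E\|\tilde Q\|_{P_1}^2\le4\,\mathbb E\|\tilde Q\|_{P_2}^2\le4\|Q_\beta\|_{P_2}^2+\frac{16\|\beta\|_1^2}n.\qquad\square
$$

### B.2 Proof of Theorem 1

We work on $\mathcal E$. Let $h_q$ be the smallest integer with $\epsilon_{h_q}\kappa_q\le1/240$. Then $h_q\le C\kappa_q^2L$, and we choose $C_0$ so that (A3) gives $\delta_q\ge400h_q$.

Every $h$ used in Step 1 exceeds $\ell$. If $I_{t,h}\subset(\eta_q,\eta_{q+1}]$, both blocks therefore lie in $G_q$. By (10), such an interval is not flagged. Hence every flagged interval contains $\{\eta_q,\eta_q+1\}$ for some $1\le q\le N$.

For $(t,h)=(\eta_q,h_q)$, the blocks lie in $G_{q-1}$ and $G_q$. Lemma 3 gives
$$\max_{v\in\mathcal V_2(M)}|v'Dv|\ge\frac1{6\kappa_q}\ge40\epsilon_{h_q}.$$
By (10), the interval $I_{\eta_q,h_q}$ is flagged.

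Step 2 therefore retains an interval with $h\le h_q$ that meets $I_{\eta_q,h_q}$. It lies in $(\eta_q-12h_q,\eta_q+12h_q]$, so it contains the $q$th change and no other. Retained intervals are disjoint and each contains a change. Thus $\hat N=N$ and
$$
|\tilde\eta_q-\eta_q|\le4h_q\le\delta_q/100. \tag{11}
$$
This completes the proof. $\square$

### B.3 Proof of Theorem 2

Fix $q$, and write $\eta=\eta_q$, $\delta=\delta_q$ and $\rho=1+J_q^{-1}$.

*Reduction to fixed blocks.* On $\mathcal E$, (11) shows that each estimated spacing is within 2% of the true one. Hence
$$\delta/17<H<\delta/7,\qquad|c-\eta|\le0.7H.$$
Since $H$ is a power of two and $c$ is a multiple of $H$, there are at most four such pairs $(c,H)$. By a union bound, it suffices to analyse Steps 3 and 4 for each fixed pair.

For such a pair, the two blocks lie in $G_{q-1}$ and $G_q$, and $H\ge h_q$. By (A4) and joint Gaussianity, the blocks are independent of the observations in $(c-H,c+H]$. We condition on the two blocks, and assume that Lemma 2 holds for them. This event depends only on the blocks and contains $\mathcal E$.

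*The aggregate.* Put $\lambda=16\epsilon_H$, so that
$$\Phi(\beta)=\operatorname{tr}\{Q_\beta(B-A)\}-\tfrac12\|Q_\beta\|_M^2-\lambda\|\beta\|_1.$$
We have $B-A=M^{1/2}ZM^{1/2}$ for some matrix $Z$, so the first two terms together are bounded above. A maximizer therefore exists. For measurability, we take the one of least Euclidean norm.

Write $\hat Q=Q_{\hat\beta}$ and
$$
\mu=\operatorname{tr}\{\hat Q(B-A)\},\qquad R=\|\hat Q\|_M^2,\qquad\nu=\lambda\|\hat\beta\|_1.
$$
The function $a\mapsto\Phi(a\hat\beta)$ is maximal at $a=1$. This gives $\mu=R+\nu$ and $\Phi(\hat\beta)=R/2$.

The vector $\beta^\circ$ of Lemma 3 satisfies $\lambda\|\beta^\circ\|_1\le2/5$. By (10), $\operatorname{tr}\{Q_{\beta^\circ}(B-A)\}\ge9/10$. By Lemma 4, $\|Q_{\beta^\circ}\|^2_M\le5\rho$. Consequently,
$$
\frac R2\ge\max_{a\ge0}\Phi(a\beta^\circ)\ge\max_{a\ge0}\Big(\frac a2-\frac{5\rho a^2}2\Big)=\frac1{40\rho}.
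$$
Thus $\mu\ge1/(20\rho)$, and a second use of Lemma 4 gives
$$
\|\hat Q\|^2_{\bar\Sigma}\le4R+\nu^2\le4\mu+\mu^2\le81\rho\mu^2. \tag{12}
$$

*Drift and noise.* From now on, $t$ ranges over $(c-H,c+H]$. We have $y_t=w_t'\hat Qw_t-\operatorname{tr}(\hat QM)$. For $t\in G_q$, (10) yields
$$
\mathbb Ey_t=\frac\mu2+\operatorname{tr}\{\hat Q(\Sigma_+-B)\}\ge\frac\mu2-\frac\nu4\ge\frac\mu4.
$$
Likewise, $\mathbb Ey_t\le-\mu/4$ for $t\in G_{q-1}$.

Let $U$ be the centred sum of $y_t$ over $n$ consecutive times in one of these two sets. Let $\mathbf V$ be the covariance matrix of the stacked vectors $\Sigma_\pm^{-1/2}w_t$, and put $\mathbf Q=I_n\otimes\Sigma_\pm^{1/2}\hat Q\Sigma_\pm^{1/2}$. The diagonal blocks of $\mathbf V$ are identities, and $\mathbf V\preceq\phi I$ by (A2). Since $\Sigma_\pm\preceq2\bar\Sigma$, (12) gives
$$
\mathbb EU^2=2\operatorname{tr}(\mathbf{VQVQ})\le2\phi\operatorname{tr}(\mathbf{VQ}^2)=2\phi n\|\hat Q\|^2_{\Sigma_\pm}\le\sigma^2n,
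$$
where $\sigma^2=648\phi\rho\mu^2$. As $U$ is a centred Gaussian quadratic form, $\mathbb EU^4\le15(\mathbb EU^2)^2\le15\sigma^4n^2$.

Let $U_n$ be the centred sum over $(\eta+\ell,\eta+\ell+n]$, for those $n$ with $\eta+\ell+n\le c+H$. An initial interval of length at most $2^j$ splits into dyadic blocks, with at most one of each length. Hence
$$
\Big(\mathbb E\max_{n\le2^j}U_n^4\Big)^{1/4}\le\sum_{i=0}^j\big(2^{j-i}\cdot15\sigma^44^i\big)^{1/4}\le C\sigma2^{j/2}.
$$
If $\hat\eta_q=\eta+\ell+n$ with $n\ge1$, comparison with $b=\eta+\ell$ in Step 4 gives $U_n\le-n\mu/4$. By Markov's inequality, for any $r>0$,
$$
\mathbb P(\hat\eta_q>\eta+\ell+r)\le\sum_{j:\,2^j>r}\mathbb P\Big(\max_{n\le2^j}|U_n|\ge2^{j-3}\mu\Big)\le\frac{C\sigma^4}{\mu^4r^2}.
$$
The same argument applies to the left of $\eta-\ell$. Taking $r=x\phi\rho$ proves the theorem. $\square$

## Appendix C. Proofs of the lower bounds

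### C.1 Proof of Proposition 1

Every pair of components omits at least one of the components $1,2,3$. The rejection region is therefore $R_1\cup R_2\cup R_3$, where $R_i$ does not involve component $i$.

Without component 3, the laws $\mathbb P_0$ and $\mathbb P_1$ agree. Without component 1 or component 2, they differ only in the correlation of one pair, which is independent of the remaining components. This correlation takes the values $r=1/\sqrt2$ and $\tilde r=(1-\theta)/\sqrt2$. The Kullback–Leibler divergence per observation is at most
$$
\frac12\sum_\pm\frac{(r-\tilde r)^2}{(1\pm r)(1\pm\tilde r)}\le4\theta^2=\frac{J^2}4.
$$
Pinsker's inequality gives $\mathbb P_1(R_i)\le\mathbb P_0(R_i)+J\sqrt{\delta/8}$ for $i=1,2$. Adding the bounds for $R_1,R_2,R_3$ proves the claim. $\square$

### C.2 Proof of Proposition 2

Both parts use standard arguments.

(i) Define $\theta\in(0,1/2]$ by $J=s\theta^2/(1+\theta)$. Take $s$ disjoint groups of $b=\lfloor p/s\rfloor$ components, and choose one component uniformly from each. After time $\delta$, change the variances of the chosen components from $1$ to $1+\theta$. Each resulting model belongs to the alternative, and $\delta\theta^2\le(\log p)/6$.

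The likelihood ratio of $\mathcal N(0,1+\theta)$ to $\mathcal N(0,1)$ has second moment $(1-\theta^2)^{-1/2}\le e^{\theta^2}$ under the null. The likelihood ratio of the mixture therefore has second moment at most
$$
\big(1+e^{\delta\theta^2}/b\big)^s\le\exp(2s^2p^{-5/6})\le\exp(2p^{-1/6})\to1.
$$
Hence the total variation distance between the mixture and the null tends to zero.

(ii) Moving the change by $n=\lfloor1/J\rfloor$ gives Kullback–Leibler divergence at most $nJ/2\le1/2$. The total variation distance is thus at most $1/2$. No estimate is at distance less than $n/2$ from both locations, and $n/2\ge1/(4J)$. $\square$

### C.3 Proof of Proposition 3

For distinct points $x_a\in(0,1]$, the matrix $\Gamma_{ab}=\min(x_a,x_b)$ has a diagonally dominant tridiagonal inverse. Identify $e_ae_b'$ with the indicator of $[0,x_a]\times[0,x_b]$. Then $\|\cdot\|_\Gamma$ becomes the norm of $L^2([0,1]^2)$.

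For a finite collection $P$ of points in the unit square, put
$$
f_P=\frac1{|P|}\sum_{(x,y)\in P}\mathbb I_{[0,x]\times[0,y]},\qquad f(u,v)=(1-u)(1-v).
$$
By Davenport (1956), for every even $k$ there is a collection of $k$ points with $\|f_P-f\|_2\le C\sqrt{\log k}/k$.

Take such collections $P$ and $\tilde P$, of sizes $2^{n-1}$ and $2^{n+r}$. Here $r\ge2$ is a large constant and $n\ge r$. Let the $x_a$ be all their non-zero coordinates, and put $F=f_{\tilde P}-f_P$. Then $F$ has at most $s=2^{n+r+1}$ non-zero entries, and $\|F\|_\Gamma\le C\sqrt n\,2^{-n}$.

We use the test function of Roth (1954). Let $g$ be the sum of the $\pm1$-valued product Haar functions on those dyadic rectangles of area $2^{-n}$ whose interiors miss $P$. Each of the $n+1$ shapes contributes at least $2^{n-1}$ rectangles. These Haar functions are orthogonal to one another and to $f_P$. Each has inner product $4^{-n}/16$ with $f$.

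It follows that $\|g\|_2^2\le n+1$. For $r$ large enough,
$$
\langle g,F\rangle\ge\frac{(n+1)2^{-n}}{32}-\|g\|_2\|f_{\tilde P}-f\|_2\ge\frac{n2^{-n}}{64}.
$$

At each level, at most two univariate Haar functions have non-zero integral over a given interval. For intervals $I_1,I_2$, therefore,
$$
\Big|\int_{I_1\times I_2}g\Big|\le4\sum_{i=0}^n\min(|I_1|,2^{-i})\min(|I_2|,2^{i-n})\le C2^{-n/2}\sqrt{|I_1||I_2|}.
$$
For the last step, bound the second minimum by $\sqrt{|I_2|2^{i-n}}$ and sum two geometric series.

A 2-sparse vector corresponds to a combination of the indicators of two disjoint intervals. Hence $|\langle g,xy'\rangle|\le C2^{-n/2}\|x\|_\Gamma\|y\|_\Gamma$ for all 2-sparse $x,y$. We conclude that
$$
[F]_\Gamma\ge C^{-1}n2^{-n/2}\ge C^{-1}\sqrt{s\log s}\,\|F\|_\Gamma,
$$
with a larger constant $C$ in the second inequality. $\square$
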